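# A Short Proof of the Type S Error Bound for Imbalanced Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that recommends one of two treatments must get the sign of the treatment effect right. Sundin et al. (2019) gave a lower bound on the expected posterior probability of the wrong sign in a region where the treated and control covariate densities differ. We prove their main theorem directly, by integrating two pointwise inequalities, with no auxiliary lemmas. The proof keeps their constants, gives a sharper bound on the way, and works in every dimension. We also state the normalization that the original proof uses implicitly, and show that the theorem is false without it.

## 1. Introduction

When predictions are used to choose between two treatments, an error in the sign of the effect leads to the wrong choice. This is called a Type S error (Gelman & Tuerlinckx, 2000). Observational data raise a particular concern, because the two treatments are usually given to different kinds of units. The resulting difference between the covariate distributions is called imbalance.

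The main result of Sundin et al. (2019, Theorem 1) connects the two notions. Suppose that the covariate densities are $L$-Lipschitz on $\mathbb R$, and that the density of group $a$ exceeds the other by at least $h$ at some point. In an interval $B$ around that point, the expected probability of a Type S error after $N$ observations is then greater than

$$
2K^2D^2\,C^{\,N\left(P_B^a-(1-p(a))\frac{h^2}{2L}\right)}. \tag{1}
$$

Here $K,D,C$ describe the prior and the likelihood, $p(a)$ is the probability of treatment $a$, and $P_B^a$ is the probability of $B$ within group $a$.

The original proof passes through four lemmas. They bound the posterior, establish a Lipschitz constant, bound the radius of $B$ by contradiction, and bound the expected size of one group by arguing that a certain profile minimizes an integral. Jensen's inequality then combines the expected group sizes. Our claim is that it suffices to bound the contribution of a single unit, using one explicit comparison function.

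**Technical contributions**

1. We give a two-paragraph proof of (1), with no separate radius estimate, no extremal problem and no group counts.
2. The same proof strengthens (1) and gives an explicit constant in $\mathbb R^d$.
3. We show that (1) needs a normalization of the likelihood, and give a variant that needs none. The main proof does not depend on this part.

## 2. Related Work

Imbalance enters the upper bounds of Shalit et al. (2017) on the error of individual treatment effect estimates. Minimax lower bounds, such as those of Hou & Li (2026), concern the size of the estimation error rather than the posterior probability of its sign. The active learning method of Sundin et al. has been followed up by Filstroff et al. (2021) and used by Gao et al. (2026). We know of no proof of (1) other than the original one.

That proof is the closest earlier work, and we keep two of its ideas. Bounding the posterior on half of a square is the idea of its Lemma S1. A triangle of height $h$ appears in its Lemma S4 as the extremal profile, whereas we use it as a pointwise lower bound. Conical bounds of this kind are classical in Lipschitz optimization (Piyavskii, 1972; Shubert, 1972). Our averaging step is the usual computation of the binomial generating function. The use of Cauchy–Schwarz in Appendix A follows the pattern of Le Cam's inequality (Tsybakov, 2009, Chapter 2).

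## 3. Problem Formulation

### 3.1 Setup

The data are $N$ independent, identically distributed units $(x_i,a_i,y_i)$, with covariates $x_i\in\mathbb R^d$, treatment $a_i\in\{0,1\}$ and outcome $y_i\in\mathbb R$. Treatment $b$ has probability $p(b)$, and the covariate density in group $b$ is $p^b$. For a region $B$, write $P_B^b=\int_Bp^b(x)\,dx$.

Within $B$, the model has parameters $\mu=(\mu_0,\mu_1)$ for the expected potential outcomes, with independent priors. It is fitted to the units in $B$, so the posterior density is

$$
p(\mu\mid\mathcal D)=\frac1Z\,p(\mu_0)\,p(\mu_1)\prod_{i:\,x_i\in B}p(y_i\mid\mu_{a_i}), \tag{2}
$$

where $Z$ is the normalizing constant.

### 3.2 Probability of Type S Error

**Definition: (Type S error).** Let $m_0,m_1$ be the true expected outcomes in $B$. The probability of Type S error is the posterior mass of the wrong sign,

$$
S=\int \mathbb I\big(\operatorname{sign}(\mu_1-\mu_0)\ne\operatorname{sign}(m_1-m_0)\big)\,p(\mu\mid\mathcal D)\,d\mu .
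$$

This is the quantity in Lemma S1 of Sundin et al. Their Theorem 1 bounds its expectation $\mathbb E[S]$ over the data.

## 4. Methods

### 4.1 Lower Bound on the Type S Error under Imbalance

*Sketch of proof:* A cone fits under the difference of the two covariate densities, which limits the chance that a unit falls in $B$. Each unit in $B$ multiplies our lower bound on the posterior by $C$, and every other unit leaves it unchanged. These factors are independent, so their means multiply.

The first four assumptions are those of Sundin et al., with $K>0$ fixed.

**Assumption 1. (Prior).** Both prior densities exceed a constant $D>0$ on $[-K,K]$.

**Assumption 2. (Likelihood).** In both groups, $p(y\mid\mu_b)>C>0$ whenever the outcome $y$ and the parameter $\mu_b$ lie in $[-K,K]$.

**Assumption 3. (Covariate distributions).** The densities $p^0$ and $p^1$ are $L$-Lipschitz on $\mathbb R^d$.

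**Assumption 4. (Imbalance).** There are a point $x_e$ and a treatment $a$ for which $\eta=p^a-p^{1-a}$ satisfies $\eta(x_e)\ge h>0$.

Thus $a$ is the group with the larger density at $x_e$, as in their Lemma S4. Their region $B=B_r(x_e)$ extends from $x_e$ to the nearest zero of $\eta$. Since $\eta$ is continuous, this means that

> $B$ is the largest open ball centered at $x_e$ on which $\eta>0$.

**Assumption 5. (Normalization).** The outcomes observed in $B$ lie in $[-K,K]$, $Z\le1$, and $C\le1$.

*Comment.* Sundin et al. do not list these three conditions, but their proof uses each of them. Their Lemma S1 applies Assumption 2 to every observation and discards the factor $1/Z$. Their proof of Theorem 1 lowers a power of $C$ by increasing its exponent. The last two conditions are automatic when the likelihood is at most 1, for example for discrete outcomes. Section 5 shows that (1) is false if Assumption 5 is omitted.

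Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and put

$$
M=\frac{v_d\,h}{d+1}\Big(\frac h{2L}\Big)^d,\qquad Q=P_B^a-(1-p(a))\,M .
$$

The number $M$ is the volume of a cone of height $h$ over a ball of radius $h/(2L)$.

**Theorem 1.** *Under Assumptions 1–5,*

$$
\mathbb E[S]\;>\;2K^2D^2\big(1-(1-C)Q\big)^N\;\ge\;2K^2D^2\,C^{NQ}. \tag{3}
$$

*For $d=1$ we have $M=h^2/(2L)$, and the right-hand side is exactly (1).*

*Proof:* Let $t(x)=\max\{0,\;h-2L|x-x_e|\}$, so that $\int t=M$. On the open ball $\{t>0\}$, Assumptions 3 and 4 give $\eta\ge t>0$. This ball therefore lies in $B$, and $\int_B\eta\ge M$. The covariates of a unit have density $p^a-(1-p(a))\eta$, so

$$
q:=\Pr(x_i\in B)=P_B^a-(1-p(a))\int_B\eta\;\le\;Q\;\le\;1 .
$$

By (2) and Assumptions 1, 2 and 5, the posterior density exceeds $D^2\prod_{i=1}^NC^{\mathbb I(x_i\in B)}$ throughout the square $[-K,K]^2$. At least half of the square, an area of $2K^2$, has the wrong sign. The units are independent, so

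$$
\frac{\mathbb E[S]}{2K^2D^2}>\prod_{i=1}^N\mathbb E\big[C^{\mathbb I(x_i\in B)}\big]=\big(1-(1-C)q\big)^N\ge\big(1-(1-C)Q\big)^N\ge C^{NQ}.
$$

The last step is the arithmetic–geometric mean inequality $(1-Q)\cdot1+Q\cdot C\ge C^Q$. ∎

*Comment.* The middle term of (3) can be much larger than (1). For $N=100$, $Q=0.01$ and $C=0.001$, the factor multiplying $2K^2D^2$ rises from $0.001$ to about $0.37$. The value of $M$ also supplies the higher-dimensional constant that Sundin et al. leave unspecified.

*Comment.* Independence is needed only for the sharper bound. If the group sizes are fixed in advance at $Np(0)$ and $Np(1)$, the number $n$ of units in $B$ still has mean $Nq$. Convexity gives $\mathbb E[C^n]\ge C^{Nq}\ge C^{NQ}$, and (1) follows as before.

### 4.2 A Bound without Normalization

For continuous outcomes, $C$ and $Z$ depend on the unit in which $y$ is measured, while $KC$ and $KD$ do not. If the model is correctly specified, there is a bound in terms of these two products.

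**Proposition 1.** *Suppose that Assumptions 1–4 hold and that the likelihood is a Lebesgue density. Suppose also that, given the covariates and treatments, the outcomes in $B$ have densities $p(\cdot\mid m_{a_i})$, where $m_0,m_1\in[-K,K]$. Then (3) holds with $(2KC)^2$ in place of $C$. In particular, for $d=1$, the bound (1) holds whenever $4K^2C\ge1$.*

The proof is in Appendix A.

## 5. Example: Failure without Normalization

**Data.** Take $d=1$, equally likely treatments, $p^0(x)=\max\{0,1-|x|\}$ and $p^1(x)=p^0(x-\tfrac12)$. Assumptions 3 and 4 hold with $L=1$, $a=1$, $x_e=1$ and $h=\tfrac12$. Then $B=(\tfrac12,\tfrac32)$, which has positive probability in both groups. Put $K=1/20$. Let the outcomes in each group be independent of $x$, with means $m_0=K/2$ and $m_1=-K/2$.

**Model.** Use uniform priors on $[-K,K]$ and the likelihood $\mathcal N(\mu_b,K^2)$. Assumption 1 holds with $D=1/(4K)$. Assumption 2 holds with $C=1$, because $e^{-2}/(\sqrt{2\pi}K)>1$.

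**Result.** The bound (1) equals $1/8$ for every $N$. However, if group $b$ has $n_b$ outcomes in $B$, with average $\bar y_b$, the posterior of $\mu_b$ is $\mathcal N(\bar y_b,K^2/n_b)$ truncated to $[-K,K]$. As $N\to\infty$, almost surely $n_b\to\infty$ and $\bar y_b\to m_b$, so $S\to0$. Bounded convergence gives $\mathbb E[S]\to0$, and (1) fails for large $N$.

The outcomes here may be drawn from the model itself. They may also be chosen to lie in $[-K,K]$, in which case $Z\le1$ is the only condition that fails.

## 6. Discussion and Conclusions

The local bound of Sundin et al. follows from two facts about a single unit: it falls in $B$ with probability at most $Q$, and it then costs a factor $C$. This view removes the intermediate lemmas and the restriction to one dimension.

It also shows a limitation of the bound. Imbalance enters only through the total probability of $B$, so a region that loses observations can be offset by one that gains them. The separate global statement of Sundin et al., their Theorem 2, fails for this reason (Appendix B). A bound that depends on the size of the smaller group would reflect imbalance more directly, and is a natural subject for future work.

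## Appendix A. Proof of Proposition 1

*Proof:* Put $c=(2KC)^2$. The likelihood integrates to one, so Assumption 2 gives $c\le1$.

Condition on all covariates and treatments, and let $n$ be the number of units in $B$. As a function of their outcomes, $Z=Z(y)$ is a probability density on $\mathbb R^n$, positive on $I=[-K,K]^n$. By Cauchy–Schwarz,

$$
(2K)^{2n}\le\int_IZ(y)\,dy\int_I\frac{dy}{Z(y)}\le\int_I\frac{dy}{Z(y)} .
$$

Fix $\mu\in[-K,K]^2$. On $I$, both the true density of $y$ and its likelihood under $\mu$ are at least $C^n$. Hence the conditional expectation of $p(\mu\mid\mathcal D)$ exceeds

$$
D^2C^{2n}\int_I\frac{dy}{Z(y)}\;\ge\;D^2c^n=D^2\prod_{i=1}^Nc^{\mathbb I(x_i\in B)} .
$$

For $n=0$ the same bound follows from Assumption 1. Now integrate over a wrong-sign half of the square and average over the covariates, as in the proof of Theorem 1. This gives (3) with $c$ in place of $C$. Finally, $4K^2C\ge1$ means $c\ge C$, and then $c^{NQ}\ge C^{NQ}$. ∎

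## Appendix B. The Global Bound

Let $d=1$, $u=p(1)$ and $\bar p=up^1+(1-u)p^0$, and let $p_t$ be the covariate density of the test set. Theorem 2 of Sundin et al. asserts that imbalance raises their global lower bound if the set $\{p^1-p^0\ge h\}$ has $p_t$-probability greater than $C^{N(1-u)h}$. With the bounds defined in their proof, the asserted conclusion is

$$
\int C^{N\bar p(x)}p_t(x)\,dx>\int C^{Np^1(x)}p_t(x)\,dx .
$$

Take $0<C<1$, $u=h=\tfrac12$, $p^1(x)=\max\{0,1-|x-1|\}$, $p^0(x)=p^1(-x)$ and $p_t=\bar p$. The set in question has probability $3/8$, so the hypothesis holds for large $N$. Yet symmetry and strict convexity give the reverse inequality:

$$
\int C^{Np^1}p_t=\int\frac{C^{Np^1}+C^{Np^0}}2\,p_t>\int C^{N\bar p}\,p_t .
$$

The invalid step in their proof replaces $C^{Np^1(x)}$ by a lower bound where it multiplies a function that changes sign. Their Theorem 1 does not use this step.
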